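# Quantile-driven threshold selection in actuarial loss distributions: inconsistency and the role of data transformation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Actuarial loss distributions; Data transformation; Expected quantile discrepancy; Hill estimator; Splicing point; Threshold selection

## Abstract

We study automated rules that place the threshold between bulk and tail where fitted and empirical quantiles agree best. The supremum rule of Danielsson et al. (2019) is shown to give inconsistent estimators of the tail index and of quantiles at the edge of the sample, for every distribution with a regularly varying tail. Its mean absolute deviation version fails in the same way when the extreme value index exceeds one. For an index below one and a horizon proportional to the sample size, that version converges at best logarithmically on Burr and Fréchet losses.

We then consider the expected quantile discrepancy of Murphy et al. (2025), for smooth tails with a non-negative index and a geometric grid of candidates. Up to boundary cases, we determine the data transformations under which it works. In the original scale, the selected threshold stays bounded for lognormal and log-gamma losses. After a logarithmic transformation and a simple reweighting, the rule attains the oracle rate for the tail index, given a root-$k$ consistent fit and a suitable candidate range. No other Box–Cox transformation selects the right order of threshold for all these tails.

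## 1. Introduction

Large-claim pricing and capital calculations rest on a tail model fitted above a threshold. The threshold is increasingly chosen by an algorithm, and a popular principle is to minimize a distance between fitted and empirical quantiles. Danielsson et al. (2019) take the largest or the mean absolute deviation over a fixed set of upper order statistics [Q-SUP, Q-MAD]. Murphy et al. (2025) average the deviation over bootstrap resamples of the exceedances [EQD]. Belzile and Davison (2026) review these and other methods.

To our knowledge, the evidence for these rules is numerical, and it is not always reassuring. Funke and Hirukawa (2026) use Q-SUP and Q-MAD as benchmarks for a splicing point estimator based on transformed data. For Norwegian fire losses the two rules return 123.3 and 35.8, while the kernel estimator returns 3.3. That study raises two questions. Does such behavior disappear in large samples? And can a data transformation, which helps the kernel estimator, also help the automated rules?

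The closest theory concerns the Kolmogorov–Smirnov rule of Clauset et al. (2009). Drees et al. (2020) show that it selects a random fraction of a Pareto sample, and Bhattacharya et al. (2020) prove that its tail index estimator is consistent. The optimal sample fraction can be estimated by methods built for the purpose when the second-order parameter is negative (Drees and Kaufmann, 1998; Draisma et al., 1999). Boucheron and Thomas (2015) give an oracle inequality for the Hill estimator with a factor $\sqrt{\log\log n}$. None of these results covers a quantile distance.

We answer both questions. Q-SUP is inconsistent for every regularly varying tail, including the exact Pareto tail. Under a convexity condition, neither Q-MAD nor its Box–Cox variants can improve on a logarithmic rate, apart from one boundary value of the index. For EQD the transformation is decisive. A single exponent determines whether the rule stays in the bulk, finds the optimal order of threshold, or runs to the end of the grid. This leads to a rule that attains the oracle rate for smooth tails without estimating the second-order parameter. The idea of comparing quantiles in a standardized scale is due to Varty et al. (2021), who use fitted exponential margins.

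Section 2 defines the rules, and Section 3 gives their asymptotic properties. Section 4 applies the results to standard loss models, and Section 5 concludes. All proofs are in the Appendix.

We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. The $\ell_p$ norm is $\|\cdot\|_p$, with $1/\infty=0$. Non-negative variables $Z_n$ are *bounded away from zero in probability* if $\lim_{\epsilon\downarrow0}\limsup_nP(Z_n<\epsilon)=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. GPD stands for the generalized Pareto distribution.

## 2. Methodology

### 2.1. Setup and data transformation

Let $X_1,\dots,X_n$ be i.i.d. positive losses with distribution function $F$ and order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. Put
$$U(t)=F^{\leftarrow}(1-1/t),\qquad V(y)=U(e^y),\qquad y_k=\log(n/k).$$
A rule selects a number $k$ of exceedances, and hence the threshold $X_{(k+1)}$.

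Quantiles are compared after an increasing transformation $T$. Our main examples are the Box–Cox maps $T_\lambda(x)=(x^\lambda-1)/\lambda$, with $T_0=\log$. The original scale corresponds to $\lambda=1$.

### 2.2. Selection procedures

**Rule A (fixed horizon).** The Hill estimator and the associated estimator of $U(n/x)$ are
$$H_k=\frac1k\sum_{j=1}^k\log\frac{X_{(j)}}{X_{(k+1)}},\qquad \hat q_k(x)=X_{(k)}(k/x)^{H_k}.$$
Given a horizon $J_n$ and $p\in[1,\infty]$, let $\hat k_A$ be any minimizer over $1\le k\le J_n$ of
$$D_n(k)=\Big\|\big(T_\lambda(X_{(j+1)})-T_\lambda(\hat q_k(j))\big)_{1\le j\le J_n}\Big\|_p .$$
Q-SUP is the case $(p,\lambda)=(\infty,1)$, and Q-MAD is the case $(p,\lambda)=(1,1)$.

**Rule B (moving horizon).** Fix integers $B\ge1$ and $m\ge8$, and put $\pi_i=i/(m+1)$. For a candidate $k$, draw $B$ bootstrap resamples from the $k$ excesses over $u=X_{(k+1)}$. Fit a GPD with scale $\hat\sigma_b$ and shape $\hat\xi_b$ to resample $b$, and set
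$$\hat Q_{b,i}=u+\hat\sigma_b\big(\pi_i^{-\hat\xi_b}-1\big)/\hat\xi_b .$$
Let $Q_{b,i}$ be $u$ plus the empirical $(1-\pi_i)$-quantile of that resample, with or without linear interpolation. For a weight exponent $a\ge0$, define
$$d_n(k)=\frac{(k/n)^a}{Bm}\sum_{b=1}^B\sum_{i=1}^m\big|T(\hat Q_{b,i})-T(Q_{b,i})\big|.$$
The EQD criterion has $T(x)=x$ and $a=0$.

The candidates must reach into the tail as $n$ grows. For fixed $\tau\in(0,1)$ and $r>1$, we take the integers $\lfloor\tau nr^{-i}\rfloor$, $i=0,1,\dots$, that are at least $\underline k_n$. Let $\hat k_B$ minimize $d_n$ over them, and let $\hat\xi_B$ be the shape fitted to the original $\hat k_B$ excesses.

## 3. Large-sample properties

### 3.1. Regularity conditions

Write $y_\tau=\log(1/\tau)$. The first two conditions concern Rule A.

**Assumption 1.** $U$ is regularly varying with index $\gamma>0$. Also $J_n\to\infty$ and $\limsup J_n/n<1$.

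**Assumption 2.** $J_n/n\to\tau\in(0,1)$, and $U(t)/t^\gamma\to c_0\in(0,\infty)$ for some $\gamma>0$. The function $\log V$ is strictly convex or strictly concave on an open interval containing $[y_\tau,\infty)$.

For Rule B, define the local shape, its rate of change, and the scale of the criterion by
$$\xi(y)=\frac{V''(y)}{V'(y)},\qquad \kappa(y)=\xi'(y),\qquad s(y)=e^{-ay}(T\circ V)'(y).$$
The function $\kappa$ vanishes identically for a GPD, so it measures the lack of fit. Let $k_n^*$ be the smallest real $k\ge1$ with $k\kappa^2(y_k)=1$. At this level the lack of fit and the sampling error have the same size.

**Assumption 3.**

- **(i)** $V$ is three times continuously differentiable with $V'>0$ on an open interval containing $[y_\tau,\infty)$. Moreover $\xi(y)\to\gamma\ge0$, $\kappa$ is ultimately non-zero, and $|\kappa(\log t)|$ is regularly varying with index $\rho\le0$.
- **(ii)** $T$ is continuously differentiable on $(0,\infty)$ with $T'>0$, and $s(\log t)$ is regularly varying with index $\eta$.
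- **(iii)** $\underline k_n\to\infty$ and $\underline k_n=o(k_n^*)$.

Part (i) implies $\kappa(y)\to0$, $k_n^*\to\infty$ and $k_n^*/n\to0$. It also implies $V'/V\to\gamma$, so that
$$\eta=\lambda\gamma-a\quad\text{for }T=T_\lambda.\tag{1}$$
The choice $\underline k_n=\lceil\log n\rceil$ satisfies (iii) whenever $\kappa(y)=O(1/y)$. This includes every case with $\rho<0$.

**Assumption 4.**

- **(i)** The fit is symmetric in the data and scale equivariant. Apply it to an i.i.d. sample of size $k\to\infty$ from the GPD with unit scale and shape $\xi_k\to\gamma$, or to a bootstrap resample of such a sample. Then $(\hat\sigma-1,\hat\xi-\xi_k)=O_p(k^{-1/2})$.
- **(ii)** At $k=\lfloor\tau n\rfloor$, the fitted values $\hat\sigma_b$ and $\max(\hat\xi_b,0)$ are $O_p(1)$.

The estimator of Pickands (1975) satisfies both parts, because it is a smooth function of two empirical quantiles. For maximum likelihood, part (i) is the classical root-$k$ property (Smith, 1985) together with its bootstrap counterpart, and we take it as an assumption. Part (ii) is proved for maximum likelihood in Section A.5.

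### 3.2. Inconsistency under a fixed horizon

**Theorem 1** (*Inconsistency*). *Let Assumption 1 hold, with $\lambda>0$ and $p\lambda\gamma>1$.*

- *(i) For every $g>1/(p\lambda)$ with $g\ne\gamma$, and every $\epsilon>0$, there is $K<\infty$ such that*
$$\liminf_{n\to\infty}P\big(\hat k_A\le K,\ |H_{\hat k_A}-g|<\epsilon\big)>0 .$$
- *(ii) For every $x>0$, the error $|\hat q_{\hat k_A}(x)/U(n/x)-1|$ is bounded away from zero in probability.*
- *(iii) Suppose that $F$ is exactly Pareto above a splicing point $t_0$ and that $\limsup J_n/n<1-F(t_0)$. Then $\hat k_A=O_p(1)$, and $|H_{\hat k_A}-\gamma|$ is bounded away from zero in probability.*

For Q-SUP the condition $p\lambda\gamma>1$ always holds, so no horizon and no regularly varying tail makes the rule consistent. By (i), it cannot estimate a splicing point consistently either. By (ii), it fails at the task it was designed for. In the setting of (iii), the naive choice $k=J_n$ is consistent for both the index and the quantile.

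The reason is that the norm is dominated by the few largest losses, whose relative noise never vanishes. The rule uses the error of the Hill estimator to fit that noise. The next theorem shows that reducing the influence of the largest losses does not restore a polynomial rate.

**Theorem 2** (*Logarithmic barrier*). *Let Assumption 2 hold. Suppose either that $\lambda>0$ and $p\lambda\gamma>1$, or that $p<\infty$ and $p\lambda\gamma<1$. Then $|H_{\hat k_A}-\gamma|\log n$ is bounded away from zero in probability.*

Theorem 2 covers Q-MAD in every Box–Cox scale, unless $\lambda\gamma=1$.

### 3.3. Consistency and rate under a moving horizon

The oracle rate is the best balance of sampling error and bias,
$$R_n=\min_{1\le k\le\tau n}\big\{k^{-1/2}+|\xi(y_k)-\gamma|\big\}.$$
For $\rho<0$ it equals $n^{\rho/(1-2\rho)}$ up to a slowly varying factor.

**Theorem 3** (*Three regimes*). *Let Assumption 3 hold.*

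- *(i) Suppose that Assumption 4(i) holds, that $\kappa$ has no zero on $[y_\tau,\infty)$, and that*
$$-\tfrac12<\eta<-\rho .$$
*Then $\hat k_B/k_n^*$ and $k_n^*/\hat k_B$ are $O_p(1)$, and $\hat\xi_B-\gamma=O_p(R_n)$.*
- *(ii) If the inequality $\eta<-\rho$ in (i) is weakened to $s(y)|\kappa(y)|\to0$, then $k_n^*/\hat k_B=O_p(1)$ and $\hat k_B/n\to0$ in probability.*
- *(iii) Suppose that Assumption 4(ii) holds and $s(y)|\kappa(y)|\to\infty$, as is the case when $\eta>-\rho$. Then $n/\hat k_B=O_p(1)$, so the selected threshold stays bounded in probability.*
- *(iv) If Assumption 4(i) holds and $\eta<-1/2$, then $\hat k_B=O_p(\underline k_n)$.*

**Corollary 1** (*Choice of transformation*). *Let the fit satisfy Assumption 4.*

- *(i) Take $T=\log$ and $0<a<1/2$. Then $\hat\xi_B-\gamma=O_p(R_n)$ for every $F$ for which Assumptions 3(i) and 3(iii) hold and $\kappa$ has no zero on $[y_\tau,\infty)$. This includes $\gamma=0$ and $\rho=0$.*
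- *(ii) Take $T=T_\lambda$ with $\lambda\ne0$, any $a\ge0$ and $\underline k_n=\lceil\log n\rceil$. Then there is a log-logistic loss distribution for which $\hat k_B/k_n^*$ tends in probability to $0$ or to $\infty$.*

**Remark 1.** The condition on the zeros of $\kappa$ excludes an accidental perfect fit in the bulk. In Theorem 3(i) and Corollary 1(i) it can be dropped by replacing $\tau$ with $1/\log n$. The proof is unchanged, because $k_n^*\le n^{1-\epsilon}$ for some $\epsilon>0$.

**Remark 2.** The transformation of Funke and Hirukawa (2026) is $T(x)=1/\{1+(x/t_M)^{-\theta}\}$. For $\gamma>0$ and $a=0$ it gives $\eta=-\theta\gamma$. It therefore falls under part (i) of Theorem 3 when $\theta\gamma<1/2$, and under part (iv) when $\theta\gamma>1/2$.

**Remark 3.** Our rates hold for each fixed $F$. They do not conflict with the $\log\log n$ price of uniform adaptation found by Carpentier and Kim (2015).

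## 4. Applications to loss models

The Burr law $1-F(x)=(1+x^\alpha)^{-\beta}$ has
$$V(y)=(e^{y/\beta}-1)^{1/\alpha},\qquad \xi(y)=\frac1\beta\Big(1+\frac{1/\alpha-1}{1-e^{-y/\beta}}\Big).$$
Thus $\gamma=1/(\alpha\beta)$. For $\alpha\ne1$, the function $\kappa$ has no zero and $\rho=-1/\beta$. The log-logistic law is the case $\beta=1$.

For Burr laws $\log V$ is strictly concave. The same holds for the Fréchet law, where $\log V(y)=-\gamma\log\sum_{j\ge1}e^{-jy}/j$. Both families satisfy Assumption 2, so Theorem 2 applies, although a well-chosen $k$ gives a polynomial rate.

For lognormal and log-gamma losses, write $x=\log V(y)$ and let $M(x)$ be the reciprocal hazard rate of $\log X$. Then
$$V'=Me^x,\qquad \xi=M+M',\qquad \kappa=(M'+M'')M .$$

- If $\log X\sim N(0,\varsigma^2)$, then $M(x)=\int_0^\infty e^{-(xz+z^2/2)/\varsigma^2}dz$. This gives $\kappa\sim-\varsigma^4x^{-3}$, with $x\asymp\sqrt y$.
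- If $\log X$ is gamma with shape $\alpha\neq1$ and scale $\gamma$, then $M(x)=\int_0^\infty(1+z/x)^{\alpha-1}e^{-z/\gamma}dz$. This gives $\kappa\sim(1-\alpha)\gamma^3x^{-2}$, with $x\sim\gamma y$.

In both cases, for large $y$,
$$V'(y)\ge e^{c\sqrt y},\qquad |\kappa(y)|\ge cy^{-2}.\tag{2}$$
For a Weibull law with shape $\alpha\ne1$ we have $V=y^{1/\alpha}$ and $V'|\kappa|\asymp y^{1/\alpha-3}$. Table 1 collects the consequences.

**Table 1.** EQD in the original scale ($T(x)=x$, $a=0$), by Theorem 3.

| Losses | $\gamma$ | $\rho$ | Outcome |
|---|---|---|---|
| Burr, $\alpha>1$ | $1/(\alpha\beta)$ | $-1/\beta$ | Oracle rate |
| Burr, $\alpha<1$ | $1/(\alpha\beta)$ | $-1/\beta$ | Bounded threshold |
| Log-gamma, $\alpha\ne1$ | $>0$ | $0$ | Bounded threshold |
| Lognormal | $0$ | $0$ | Bounded threshold |
| Weibull, $\alpha>1/3$, $\alpha\ne1$ | $0$ | $0$ | Divergent threshold |
| Weibull, $\alpha<1/3$ | $0$ | $0$ | Bounded threshold |

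With $T=\log$ and $a=1/4$, every row attains the oracle rate, using Remark 1 where needed. For lognormal and log-gamma losses, the failure in the original scale does not depend on the geometric grid.

**Corollary 2.** *Let $F$ be lognormal, or log-gamma with shape $\alpha\ne1$. Use $T(x)=x$, $a=0$ and maximum likelihood over shapes at least $-1$. Let the candidates be any set of integers in $[\underline k_n,\tau n]$ that contains $\lfloor\tau n\rfloor$, where $\underline k_n\to\infty$. Then the selected threshold is $O_p(1)$.*

## 5. Conclusion

Close agreement between fitted and empirical quantiles does not by itself identify the tail. Q-SUP is inconsistent for every regularly varying tail, and Q-MAD is at best logarithmically accurate on standard loss models. With a moving horizon, the outcome depends on the scale of comparison. The weighted logarithmic scale attains the oracle rate for the smooth tails considered here.

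We have not treated negative extreme value indices, the boundary cases $p\lambda\gamma=1$ and $\eta=-1/2$, or the case in which $s|\kappa|$ tends neither to zero nor to infinity. Q-MAD with $\gamma<1$ on an exactly Pareto horizon is also not covered.

## Appendix A. Proofs

We repeatedly use Potter's bounds (de Haan and Ferreira, 2006, Appendix B). Let $f$ be regularly varying with index $\nu$, and bounded away from $0$ and $\infty$ on compact subsets of $[t_1,\infty)$. Then for every $\delta>0$,
$$C^{-1}(t'/t)^{\nu-\delta}\le f(t')/f(t)\le C(t'/t)^{\nu+\delta},\qquad t'\ge t\ge t_1 .$$

In Sections A.1 and A.2, let $\Gamma_j$ be the partial sums of i.i.d. standard exponential variables, and set $X_{(j)}=U(\Gamma_{n+1}/\Gamma_j)$. This preserves the joint law for each $n$. We argue along sample paths, on which constants may depend. Note that $\liminf Z_n>0$ a.s. implies that $Z_n$ is bounded away from zero in probability.

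### A.1. Proof of Theorem 1

Replacing $X_i$ by $X_i^\lambda$ multiplies $\gamma$ and $H_k$ by $\lambda$, and raises $U$ and $\hat q_k$ to the power $\lambda$. We may therefore take $\lambda=1$. Write $\hat k=\hat k_A$ and
$$a_n=U(n),\quad x_j=\Gamma_j^{-\gamma},\quad \hat c_k=\hat q_k(1)/a_n,\quad \Phi(v,g)=\big\|(x_{j+1}-vj^{-g})_{j\ge1}\big\|_p .$$

*Step 1: limit points.* We have $X_{(j)}/a_n\to x_j$ for each $j$. By Potter's bounds, for every $\delta>0$ and large $n$,
$$C^{-1}j^{-\gamma-\delta}\le X_{(j)}/a_n\le Cj^{-\gamma+\delta},\qquad j\le J_n+1.\tag{A.1}$$
For fixed $k$, the pair $(\hat c_k,H_k)$ converges to $(c_k,g_k)$, where
$$g_k=\frac\gamma k\sum_{j=1}^kj\log\frac{\Gamma_{j+1}}{\Gamma_j},\qquad \log c_k=(g_k-\gamma)\log k-\gamma\log\frac{\Gamma_k}k .$$
The variables $j\log(\Gamma_{j+1}/\Gamma_j)$ are i.i.d. standard exponential. The law of the iterated logarithm has two consequences. First, $(c_k,g_k)\to(1,\gamma)$. Second, for either sign there is a subsequence along which
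$$c_k-1\text{ has that sign and }g_k-\gamma=o(|c_k-1|).\tag{A.2}$$

If $pg_k>1$, then (A.1) and dominated convergence give $D_n(k)/a_n\to\Phi(c_k,g_k)$. Otherwise $\Phi(c_k,g_k)=\infty$. Hence
$$\limsup_nD_n(\hat k)/a_n\le\Phi_*:=\inf_k\Phi(c_k,g_k)<\infty .$$
The first coordinate of the norm now shows that $\hat c_{\hat k}$ is bounded. Next,
$$H_k=\frac{\log\hat c_k+\log(a_n/X_{(k)})}{\log k}.$$
By (A.1), $\hat k\to\infty$ therefore implies $\limsup H_{\hat k}\le\gamma$. If in addition $\hat c_{\hat k}$ has a positive limit, then $H_{\hat k}\to\gamma$.

By Fatou's lemma, every subsequence of $n$ thus has a further subsequence of one of two types.

- **Type I.** $\hat k=k$ is constant and $\Phi(c_k,g_k)=\Phi_*$.
- **Type II.** $\hat k\to\infty$ and $\hat c_{\hat k}\to v\in[0,\infty)$, with $\Phi(v,\gamma)\le\Phi_*$. If $v>0$, then $H_{\hat k}\to\gamma$.

*Step 2: a finite $k$ fits better than the truth.* We show that
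$$\Phi_*<\Phi(1,\gamma)\quad\text{a.s.}\tag{A.3}$$
The function $\phi(v)=\Phi(v,\gamma)$ is convex. Suppose that $v=1$ does not minimize it. Then $\phi(v)\le\phi(1)-c|v-1|$ for $v$ near $1$ on one side. Since $\Phi$ is Lipschitz in $g$ near $(1,\gamma)$, (A.2) gives (A.3).

It remains to show that $v=1$ is a.s. not a minimizer. Put $r_j=x_{j+1}-j^{-\gamma}$. These numbers tend to zero and are a.s. non-zero with distinct absolute values. For $p=\infty$, the supremum is therefore attained at a single index, and $\phi$ is affine with non-zero slope near $1$.

For $p<\infty$, the derivative of $\phi^p$ at $1$ is $-pS$, where
$$S=\sum_{j\ge1}j^{-\gamma}\operatorname{sgn}(r_j)|r_j|^{p-1}.$$
If $p>1$, then $S$ is strictly monotone in $\Gamma_2$. Given the other $\Gamma_j$, the variable $\Gamma_2$ is uniform on $(\Gamma_1,\Gamma_3)$. So $P(S=0)=0$.

If $p=1$, condition on the $\Gamma_j$ with odd $j$. The remaining ones are independent and uniform between their neighbors. The centered random walk $\Gamma_j-j$, observed at odd $j$, is recurrent and non-lattice. Together with the conditional Borel–Cantelli lemma, this gives infinitely many odd $j$ with
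$$\Gamma_j\in(j-2,j-1),\qquad \Gamma_{j+2}\in(j+1,j+2).$$
For each such $j$, the sign $\operatorname{sgn}(r_j)=\operatorname{sgn}(j-\Gamma_{j+1})$ takes both values with conditional probability at least $1/4$. Choose $N$ of these indices so that successive weights $j^{-\gamma}$ decrease by a factor of at least $3$. Given all other signs, at most one pattern of the $N$ signs makes $S=0$. Hence $P(S=0)\le(3/4)^N$ for every $N$. This proves (A.3).

*Step 3: parts (ii) and (iii).* Along a subsequence of Type I, the ratio $\hat q_{\hat k}(x)/U(n/x)$ tends to $c_kx^{\gamma-g_k}$. This variable has a continuous law, so a.s. it differs from $1$ for every $k$. Along a subsequence of Type II, the ratio tends to $v$, and $v\ne1$ by (A.3). Thus
$$\liminf_n\big|\hat q_{\hat k}(x)/U(n/x)-1\big|>0\quad\text{a.s.},\tag{A.4}$$
which proves (ii).

Under the hypotheses of (iii), $X_{(j)}/a_n=(\Gamma_{n+1}/n)^\gamma x_j$ for all $j\le J_n+1$ and large $n$. Hence $H_k=g_k$ and $\hat c_k=\{1+o(1)\}c_k$, uniformly in $k\le J_n$. Type II would force $v=1$, which is impossible. So $\limsup\hat k<\infty$ a.s. Since a.s. $g_k\ne\gamma$ for all $k$, part (iii) follows.

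*Step 4: part (i).* We may assume $\epsilon<|g-\gamma|$. Let $z=(j^{-g})_{j\ge1}\in\ell_p$. Inspection of the first two coordinates gives $\delta>0$ such that, for $v\ge0$ and real $g'$,
$$\|(vj^{-g'})_j-z\|_p\le3\delta\quad\Longrightarrow\quad|g'-g|<\epsilon.\tag{A.5}$$

Consider the configuration $w_1=2$ and $w_{j+1}=j^{-g}$ for $1\le j\le k$. Its Hill statistic is $g+O(k^{-1}\log k)$, and its fitted value at $j=1$ tends to $1$. Fix $k$ so large that its fitted curve is within $\delta/2$ of $z$ and $\|(z_j)_{j>k}\|_p\le\delta/4$.

Let $\mathcal E$ be the event that $(x_1,\dots,x_{k+1})/L$ lies in a small neighborhood of $(w_1,\dots,w_{k+1})$ and $\|(x_j)_{j\ge k+2}\|_p\le\delta L/4$. The last norm is at most $\|((\Gamma_j-\Gamma_{k+1})^{-\gamma})_{j\ge k+2}\|_p$, which is finite and independent of $\Gamma_1,\dots,\Gamma_{k+1}$. Hence $P(\mathcal E)>0$ for large $L$.

If the neighborhood is small enough, then on $\mathcal E$ both $(x_{j+1}/L)_j$ and $(c_kj^{-g_k}/L)_j$ are within $\delta$ of $z$. So $\Phi_*\le2\delta L$. By (A.5), every pair with $\Phi(v,g')\le\Phi_*$ has $|g'-g|<\epsilon$.

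This excludes Type II, where $g'=\gamma$. It also leaves only finitely many $k$ for Type I, because $g_k\to\gamma$. On $\mathcal E$, therefore, $\limsup\hat k<\infty$ and eventually $|H_{\hat k}-g|<\epsilon$. Fatou's lemma gives (i). ∎

### A.2. Proof of Theorem 2

Put $G(y)=\log V(y)-\gamma y-\log c_0$, so that $G(y)\to0$. We treat the convex case, in which $G$ is positive and strictly decreasing. The concave case follows by reversing the signs of $G$, $G_w$ and $\beta_w$ in the inequalities below. For $w\ge y_\tau$, define
$$\beta_w=\int_0^\infty\{G(w+z)-G(w)\}e^{-z}dz,\qquad G_w(y)=G(w)+\beta_w(y-w).$$
Then $-G(w)\le\beta_w<0$, and convexity gives $\beta_w\ge G'(w+)$. If $k/n\to e^{-w}$, dominated convergence gives $H_k\to\gamma+\beta_w$.

Suppose that $(H_{\hat k}-\gamma)\log n\to0$ along a subsequence. Since $g_k\neq\gamma$ and $\beta_w\ne0$, we must have $\hat k\to\infty$ and $\hat k/n\to0$. Then $X_{(\hat k)}\sim c_0(n/\hat k)^\gamma$, and so
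$$\hat q_{\hat k}(j)=\{1+o(1)\}c_0(n/j)^\gamma\quad\text{uniformly in }1\le j\le n.\tag{A.6}$$
If $p\lambda\gamma>1$, this contradicts (A.4).

Now let $p<\infty$ and $p\lambda\gamma<1$. For a function $f$, put
$$\mathcal M(f)=\int_{y_\tau}^\infty\big|T_\lambda(c_0e^{\gamma y+G(y)})-T_\lambda(c_0e^{\gamma y+f(y)})\big|^pe^{-y}dy .$$
We have $\mathcal M(0)<\infty$. By (A.6) and Fatou's lemma, $\liminf n^{-1}D_n(\hat k)^p\ge\mathcal M(0)$ along the subsequence. For large fixed $w$ we have $p\lambda(\gamma+\beta_w)<1$, and dominated convergence gives $n^{-1}D_n(\lfloor ne^{-w}\rfloor)^p\to\mathcal M(G_w)$.

A contradiction follows if $\mathcal M(G_w)<\mathcal M(0)$ for large $w$. Put $\epsilon=G(w)$.

On $[y_\tau,w]$, convexity gives $\epsilon\le G_w\le G$. The integrand of $\mathcal M(G_w)$ is therefore at most that of $\mathcal M(0)$ there. On $[y_\tau,y_\tau+1]$ it is smaller by at least $c\epsilon$, because $u^p-(u-v)^p\ge u^{p-1}v$ for $0\le v\le u$.

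On $(w,\infty)$, both $|G|$ and $|G_w|$ are at most $\epsilon(1+y-w)$. By the mean value theorem, this range contributes $O(\epsilon^pe^{-(1-p\lambda\gamma)w})=o(\epsilon)$ to $\mathcal M(G_w)$.

Hence $\mathcal M(G_w)\le\mathcal M(0)-c\epsilon+o(\epsilon)$ as $w\to\infty$. We conclude that $\liminf|H_{\hat k}-\gamma|\log n>0$ a.s. ∎

### A.3. Two lemmas for Rule B

Write $X_{(j)}=V(Y_{(j)})$, where $Y_{(j)}=\sum_{i=j}^nE_i/i$ and the $E_i$ are i.i.d. standard exponential. Choose $\bar y\ge y_\tau$ such that $\kappa$ has no zero on $[\bar y,\infty)$.

The weight multiplies $d_n(k)$ and $s(y_k)$ by the same number. We may therefore take $a=0$ in the proofs of both lemmas. The first lemma holds for an arbitrary fitting method.

**Lemma 1.** *Let Assumptions 3(i) and 3(ii) hold. For all sufficiently large $k\le\tau n$ and all $z>0$,*
$$P\{d_n(k)\le z\}\le Cz\sqrt k/s(y_k)+Ce^{-ck}.\tag{A.7}$$
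*If also $y_k\ge\bar y$, then*
$$P\{d_n(k)\le c\,s(y_k)|\kappa(y_k)|\}\le Ce^{-ck\kappa^2(y_k)}.\tag{A.8}$$

*Proof.* Write $y=y_k$ and $h=\log2$. We use only the first resample and the four levels $\pi_8,\pi_4,\pi_2,\pi_1$. Denote the empirical quantiles at these levels by $Q_l=V(Z_l)$, $l=0,\dots,3$, and the fitted ones by $\hat Q_l$. The target of $Z_l$ is
$$z_l=y+\log\{(m+1)/8\}+lh .$$

Each $Q_l$ is a fixed convex combination of at most two values $X_{(R)}$, whose ranks $R$ are independent of the data. Let $\mathcal G_t$ be the event that every such rank satisfies $|R/(k\pi)-1|\le t$ and $|Y_{(R)}-z_l|\le t$, where $\pi$ is the corresponding level. Apply Bernstein's inequality for binomial counts, first to the resampling and then to the data. This gives
$$P(\mathcal G_t^c)\le Ce^{-ckt^2},\qquad 0<t\le1/20.\tag{A.9}$$

Define
$$\Psi(q)=\frac{q_3-q_2}{q_2-q_1}-\frac{q_2-q_1}{q_1-q_0},\qquad \psi(w)=\Psi\big(V(w_0),\dots,V(w_3)\big).$$
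The increments of GPD quantiles at our four levels form a geometric progression. Hence $\Psi(\hat Q)=0$ for every fit.

Since $\xi$ is bounded, $V'\asymp V'(y)$ on $[z_0-1/10,z_3+1/10]$. Also $s\asymp s(y)$ there. On the box $\max_l|w_l-z_l|\le1/10$, the function $\psi$ is therefore Lipschitz and satisfies $\partial\psi/\partial w_3\ge c$, uniformly in $y$.

Suppose that $\mathcal G_{1/20}$ holds and that $d_n(k)\le\epsilon s(y)$, with $\epsilon$ below a small constant. Then $\hat Q_l=V(\hat Z_l)$ with $|\hat Z_l-Z_l|\le C\epsilon$. Since $\psi(\hat Z)=0$, we obtain
$$|\psi(Z)|\le C\epsilon.\tag{A.10}$$

For (A.7), let $W=\sum E_i/i$, summed over $1.2k\pi_1\le i\le1.8k\pi_1$. Condition on the ranks and on all other $E_i$. On $\mathcal G_{1/20}$, the values $Z_0,Z_1,Z_2$ do not depend on $W$, while $dZ_3/dW\ge c$. So (A.10) confines $W$ to an interval of length $C\epsilon$.

The density of $W$ is log-concave, and its variance is at least $c/k$. A log-concave density is bounded by the reciprocal of its standard deviation, so this density is at most $C\sqrt k$. Together with (A.9), this proves (A.7) for small $\epsilon=z/s(y)$. For larger $\epsilon$ the bound is trivial.

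For (A.8), put $\Delta_l=V(z_{l+1})-V(z_l)$ and $\varphi(w)=V'(w+h)/V'(w)$. The ratio $\Delta_{l+1}/\Delta_l$ is the average of $\varphi$ over $[z_l,z_{l+1}]$ with weight proportional to $V'$. Moreover,
$$\varphi'(w)=\varphi(w)\int_w^{w+h}\kappa(x)\,dx .$$
On $[z_0,z_2]$ this derivative has constant sign and modulus at least $c|\kappa(y)|$. The averages for $l=0$ and $l=1$ thus lie on opposite sides of $\varphi(z_1)$, each at distance at least $c|\kappa(y)|$. Hence $|\psi(z_0,\dots,z_3)|\ge c|\kappa(y)|$.

If $t$ and $\epsilon$ are sufficiently small multiples of $|\kappa(y)|$, this is incompatible with (A.10) on $\mathcal G_t$. Now (A.9) gives (A.8). ∎

The second lemma compares the excesses with an exact GPD sample. Such comparisons go back to Falk and Marohn (1993). Using the local shape $\xi(w)$ in place of $\gamma$, as in penultimate approximations, lets us cover $\rho=0$.

**Lemma 2.** *Let Assumptions 3(i), 3(ii) and 4(i) hold. If $k\to\infty$ and $k=O(k_n^*)$, then $d_n(k)=O_p\{s(y_k)/\sqrt k\}$. Moreover, the shape fitted to the $k$ original excesses is $\xi(y_k)+O_p(k^{-1/2})$.*

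*Proof.* We have $Y_{(k+1)}=y_k+o_p(1)$. Condition on $Y_{(k+1)}=w$, where $|w-y_k|\le1$. Then $\xi(w)\to\gamma\ge0$, and Potter's bounds give $\kappa(w)=O(k^{-1/2})$.

The excesses divided by $V'(w)$ form an i.i.d. sample of $v(E)$, where $E$ is standard exponential and
$$v(x)=\frac{V(w+x)-V(w)}{V'(w)}.$$
The GPD with unit scale and shape $\xi(w)$ is the law of $v_0(E)$, where $v_0(x)=\int_0^xe^{\xi(w)z}dz$.

Let $0\le x\le L:=2\log k$. By Potter's bounds,
$$\Big|\log\frac{v'(x)}{v_0'(x)}\Big|=\Big|\int_0^x(x-z)\kappa(w+z)\,dz\Big|\le Ck^{-1/2}e^{x/20}.$$
Since $\xi(w)\ge-1/40$ for large $n$, we also have $v_0(x)\le Ce^{x/20}v_0'(x)$. It follows that $|v(x)-v_0(x)|\le Ck^{-1/2}e^{x/10}v_0'(x)$. Hence $\chi=v_0^{-1}\circ v$ is well defined on $[0,L]$, and
$$|\chi(x)-x|+|\log\chi'(x)|\le Ck^{-1/2}e^{x/10}=o(1).$$

Let $f$ and $f_0$ be the densities of $v(E)$ and $v_0(E)$. At the point $v(x)$, their ratio is
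$$f/f_0=e^{\chi(x)-x}/\chi'(x)=1+O(k^{-1/2}e^{x/10}).$$
Both laws put mass $O(k^{-2})$ outside $I=[0,v(L)]$. Therefore
$$\int_If^2/f_0\le1+\int_I(f-f_0)^2/f_0+O(k^{-2})\le1+C/k .$$
By the Cauchy–Schwarz inequality, every event $A$ determined by the normalized excesses and the resampling satisfies
$$P(A)\le C/k+CP_0(A)^{1/2},$$
where $P_0$ refers to an exact GPD sample. Thus $O_p$ statements transfer from $P_0$ to $P$.

Under $P_0$, the fitted and empirical quantiles of each resample are within $O_p(k^{-1/2})$ of $v_0(\log(1/\pi_i))$. This follows from Assumption 4(i) and the argument for (A.9). Hence
$$\hat Q_{b,i}-Q_{b,i}=O_p\{V'(y_k)k^{-1/2}\},\qquad Q_{b,i}=V\{y_k+\log(1/\pi_i)+o_p(1)\}.$$
Applying $T$ gives the first claim. The second follows from Assumption 4(i) and $\xi(w)-\xi(y_k)=O(k^{-1/2})$. ∎

### A.4. Proof of Theorem 3

Write $k^*=k_n^*$, $y^*=\log(n/k^*)$ and
$$\delta_n=s(y^*)/\sqrt{k^*}=s(y^*)|\kappa(y^*)| .$$
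All minima and sums over $k$ below run over the geometric grid, except in $R_n$.

Suppose first that $\eta>-1/2$. Potter's bounds give $\nu>0$ such that $\sqrt k/s(y_k)\le C(k/k^*)^\nu/\delta_n$ for $k\le k^*$. Summing (A.7), we obtain for fixed $\epsilon\le1\le K$
$$P\Big\{\min_{k\le\epsilon k^*}d_n(k)\le z\Big\}\le\frac{C\epsilon^\nu z}{\delta_n}+o(1),\qquad P\Big\{\min_{k\le Kk^*}d_n(k)\le z\Big\}\le\frac{C_Kz}{\delta_n}+o(1).\tag{A.11}$$
Also $k\kappa^2(y_k)\ge c(k/k^*)^{1/2}$ for $k^*\le k\le ne^{-\bar y}$. Summing (A.8) shows that, with probability at least $1-Ce^{-c\sqrt K}$,
$$d_n(k)>c\,s(y_k)|\kappa(y_k)|\quad\text{for all candidates }Kk^*\le k\le ne^{-\bar y}.\tag{A.12}$$

*Parts (i) and (ii).* Here we may take $\bar y=y_\tau$. Some candidate is of order $k^*$, so Lemma 2 gives $\min_kd_n(k)=O_p(\delta_n)$. The first bound in (A.11) then yields $k^*/\hat k_B=O_p(1)$.

If $s|\kappa|\to0$, then $\delta_n\to0$. By (A.12), $d_n(k)$ is bounded away from zero in probability over $k\ge\epsilon n$. This proves (ii).

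If $\eta<-\rho$, Potter's bounds give $\nu'>0$ such that $s(y_k)|\kappa(y_k)|\ge c(k/k^*)^{\nu'}\delta_n$ for $k\ge k^*$. Now (A.12) yields $\hat k_B/k^*=O_p(1)$.

Put $A(y)=|\xi(y)-\gamma|$. The range $[\epsilon k^*,Kk^*]$ contains a bounded number of candidates, and $\xi(y_k)-\xi(y^*)=O(|\kappa(y^*)|)$ on it. Moreover,
$$A(y^*)=\int_{y^*}^\infty|\kappa|\ge c|\kappa(y^*)|=c/\sqrt{k^*}.$$
Lemma 2 therefore gives $\hat\xi_B-\gamma=O_p\{A(y^*)\}$.

It remains to show that $A(y^*)\le CR_n$. For $k\ge k^*$ we have $A(y_k)\ge A(y^*)$, because $\xi$ is monotone. For $k\le k^*$, Potter's bounds give
$$A(y^*)=A(y_k)+\int_{y^*}^{y_k}|\kappa|\le A(y_k)+C|\kappa(y^*)|(k^*/k)^{1/2}=A(y_k)+Ck^{-1/2}.$$
This proves (i).

*Part (iii).* The condition $s|\kappa|\to\infty$ implies $\eta\ge0$ and $\delta_n\to\infty$. By Assumption 4(ii), $d_n(\lfloor\tau n\rfloor)=O_p(1)$.

Fix $z>0$. Choose $\epsilon\le e^{-\bar y}$ so small that the right side of (A.12) exceeds $z$ for all $k\le\epsilon n$. The second bound in (A.11) and (A.12) then give
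$$\limsup_nP\Big\{\min_{k\le\epsilon n}d_n(k)\le z\Big\}\le Ce^{-c\sqrt K}$$
for every $K$. Hence $\limsup_nP(\hat k_B\le\epsilon n)\le\limsup_nP\{d_n(\lfloor\tau n\rfloor)>z\}$, which is arbitrarily small for large $z$.

*Part (iv).* Let $\ell\asymp\underline k_n$ be the smallest candidate, and put $\delta_n'=s(y_\ell)/\sqrt\ell$. Lemma 2 gives $d_n(\ell)=O_p(\delta_n')$. Since $\eta<-1/2$, there is $\nu>0$ such that $\delta_n'\sqrt k/s(y_k)\le C(k/\ell)^{-\nu}$ for $k\ge\ell$. By (A.7),
$$P\Big\{\min_{k\ge K\ell}d_n(k)\le z\delta_n'\Big\}\le CzK^{-\nu}+o(1).$$
Hence $\hat k_B=O_p(\ell)$. ∎

### A.5. Proofs of the corollaries

*Corollary 1.* For $T=\log$, (1) gives $\eta=-a\in(-1/2,0)$. Theorem 3(i) therefore applies for every $\rho\le0$.

For the second part, take log-logistic losses with index $\gamma\ne1$. Then $\rho=-1$ and $k_n^*\asymp n^{2/3}$. If $\gamma$ is large, then $\eta=\lambda\gamma-a$ exceeds $1$ when $\lambda>0$, and is below $-1/2$ when $\lambda<0$. Apply Theorem 3(iii) or 3(iv). ∎

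*Corollary 2.* We first verify Assumption 4(ii) for maximum likelihood, under Assumption 3(i). Let $e_1,\dots,e_k$ be a resample of the excesses at $k=\lfloor\tau n\rfloor$. Condition on $Y_{(k+1)}=w$ near $y_\tau$. Each $e_i$ has the law of $V(w+E)-V(w)$, which lies between $c\min(E,1)$ and $e^{C(1+E)}$. Markov's inequality gives $k^{-1}\sum_i|\log e_i|=O_p(1)$.

The maximized average log-likelihood is at least its value at unit scale and unit shape. That value is $-2k^{-1}\sum_i\log(1+e_i)=-O_p(1)$.

For $\xi\ge-1$, the GPD density at $e_i$ is at most $1/\sigma$. For $\xi>0$, it is also at most $1/(\xi e_i)$. Hence $\hat\sigma_b$ and $\max(\hat\xi_b,0)$ are $O_p(1)$, and so is $d_n(\lfloor\tau n\rfloor)$.

Now fix $z>0$, and recall that $s=V'$. By (2), the sum of the bounds (A.7) over all integers $\underline k_n\le k\le(\log n)^6$ is at most
$$Cz(\log n)^9e^{-c\sqrt{\log n}}+Ce^{-c\underline k_n}\to0 .$$
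For $(\log n)^6<k\le\epsilon n$ and small $\epsilon$, (2) gives $c\,s(y_k)|\kappa(y_k)|>z$ and $k\kappa^2(y_k)\ge c(\log n)^2$. The sum of the bounds (A.8) over these $k$ is at most $Cne^{-c(\log n)^2}\to0$.

Thus $P\{\min_{k\le\epsilon n}d_n(k)\le z\}\to0$ for any set of candidates. We conclude as in the proof of Theorem 3(iii). ∎
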